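# Density estimation against the best kernel in $L^p$: the range $2\le p\le 4$

Claude

*Autonomous unpublished manuscript*

We ask whether one density estimate can do nearly as well in $L^p$ as the best kernel estimate, when the kernel is an arbitrary function chosen with knowledge of the density. We work on the torus, with densities below a known bound, and allow two remainder terms: $n^{-1/2}$ and the tail of the Fourier series beyond a polynomial cut-off. In this setting, for $1\le p<\infty$, the price of adaptation is logarithmic if and only if $2\le p\le4$. It has exact order $\sqrt{\log n}$ for $2\le p<4$ and order at most $\log n$ for $p=4$. It equals $n^{1/4-1/p}$ up to a logarithm for $p>4$, and is at least a positive power of $n$ for $p<2$. The upper bounds hold against the stronger benchmark of best $m$-term trigonometric approximation. For $2\le p<4$, a variant of the estimate also attains the usual Besov rates with no logarithm. We make no claim of computational efficiency.

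*Keywords:* adaptive estimation; density estimation; Fourier basis; minimax estimation; oracle inequality; sparse trigonometric polynomials

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Every real function $K\in L^p(\mathbb T^d)$ defines a kernel estimate
$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x-X_i).$$
This family contains all bandwidths, all kernel shapes and all linear ways of shrinking empirical Fourier coefficients. An adaptive method usually imitates the best member of a small subfamily. We study whether the best member of the whole family can be imitated, for the risk
$$R(\hat f,f)=\big(\mathrm E_f\|\hat f-f\|_p^p\big)^{1/p}.$$

For $p=2$ the answer is classical. Watson and Leadbetter (1963) found the best kernel, and thresholding the Fourier coefficients as in Donoho and Johnstone (1994) comes within a factor $\sqrt{\log n}$ of it. Both facts rest on Parseval's identity.

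To treat $p>2$, Kerkyacharian, Picard and Tribouley (1996) left the Fourier basis. They replaced the blocks of Efromovich (1985) by wavelet levels, kept a level when its estimated $L^p$ energy exceeded a known threshold, and compared the result with the best linear estimate on a Besov ball. They credited the change of basis for the passage to non-quadratic losses. This leaves open how much of the quadratic theory survives in the Fourier basis itself.

Coefficientwise thresholding does not survive. Take $f=1+n^{-1/2}\sum_{j\le m}\cos2\pi jx$ with $m\le\sqrt n$. A threshold $C\sqrt{\log n/n}$ with large $C$ removes every non-constant term with high probability, leaving an error of order $m^{1-1/p}/\sqrt n$. A Dirichlet kernel has risk of order $\sqrt{m/n}$. So this method loses a power of $n$ for every $p>2$; compare Temlyakov (1998). We shall see that the loss can be avoided up to $p=4$, and no further.

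Fix $L\ge2$ and $a\ge1$. Let $\mathcal D_L$ be the set of densities bounded by $L$, let $J=\lfloor n^a\rfloor$, and let $S_Jf$ be the Fourier sum of $f$ over the frequencies in $[-J,J]^d$. Our benchmark, and the price of adapting to it, are
$$\mathcal O_n(f)=\inf_KR(\hat f_K,f)+\|f-S_Jf\|_p+n^{-1/2},\qquad \Gamma_n(p)=\inf_{\hat f}\sup_{f\in\mathcal D_L}\frac{R(\hat f,f)}{\mathcal O_n(f)}.\tag{1}$$
The second term of $\mathcal O_n$ is there because an oracle can locate a cosine of arbitrarily high frequency, which a sample cannot do. For $p>1$ and Besov regularity $s$ this term is $O(n^{-as})$. We prove that
$$\Gamma_n(p)\ \begin{cases}\ge c\,n^{(2-p)/(6p+4)},&1\le p<2,\\ \asymp\sqrt{\log n},&2\le p<4,\\ =n^{1/4-1/p}\ \text{ up to a factor }\log n,&4\le p<\infty.\end{cases}$$

Here is the idea behind the exponent 4. Suppose that the error of a candidate estimate is a polynomial with $m$ terms and $L^2$-norm $\rho=\sqrt{m\log n/n}$. The set $A$ where it exceeds $\lambda$ can be described approximately with only $m\rho^2/\lambda^2$ of its frequencies. Counting the observations in all sets of this complexity exposes the candidate unless
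$$n\lambda^2|A|\lesssim(m\rho^2/\lambda^2)\log n,\qquad\text{that is,}\qquad|A|\lesssim(\rho/\lambda)^4 .$$
So an undetected error is essentially bounded in weak $L^4$. For the converse we construct sparse polynomials with undetectable peaks of this size.

Earlier oracle inequalities restrict either the loss or the kernels. In $L^2$, Dalelane (2005) and Rigollet (2006) compete with kernels having a monotone Fourier transform, and Barron, Birgé and Massart (1999) select among sets of coefficients. Devroye and Lugosi (2001) in $L^1$, and Goldenshluger and Lepski (2011) in $L^p$, treat bandwidths and other families of controlled complexity. Goldenshluger (2009) aggregates finitely many arbitrary estimates in $L^p$, with a remainder that can be large when $p>2$.

The closest problem is that of imitating an unknown filter in Gaussian noise, studied by Juditsky and Nemirovski (2009), Harchaoui *et al.* (2015) and Ostrovskii *et al.* (2018) for pointwise and quadratic losses. Harchaoui *et al.* show that the pointwise price is polynomial, and our lower bound for $p>4$ is an integrated relative of that fact. The $L^p$ thresholding theory of Kerkyacharian and Picard (2000) needs an unconditional basis, which the trigonometric system is not when $p\ne2$. We know of no earlier inequality over unrestricted kernels for $2<p<\infty$, nor of an earlier appearance of the transition at $p=4$ in this problem.

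Several tools are borrowed. Taking the simplest function that agrees with the data on a family of sets follows Nemirovskii (1985) and Yatracos (1985). Random sparsification is due to Maurey (see Pisier 1981). Its use with fewer terms at greater heights comes from work on restricted isometries by Rudelson and Vershynin (2008), Bourgain (2014) and especially Haviv and Regev (2015). Passing from a good filter to an $\ell^1$ bound on Fourier coefficients is in the spirit of Juditsky and Nemirovski (2009). The second moment method for mixtures is described in Ingster and Suslina (2003).

Compared with the procedure of Kerkyacharian *et al.* (1996), ours competes with a far larger family, but it needs the bound $L$ and examines exponentially many sets. It depends on $p$, and it is not itself a kernel estimate. We do not determine the logarithmic factor for $p\ge4$ or the best exponent for $p<2$.

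## 2. Main results

### 2.1. SUMMARY

Section 2.2 fixes the notation. The estimates are constructed in Section 2.3, where the theorems are stated. Section 2.4 lists the lemmas used in Section 3. Positive constants $c,C$ may vary between occurrences. They depend only on $p,d,L,a$ and on any further parameters fixed in the statement concerned.

### 2.2. TRIGONOMETRIC POLYNOMIALS AND BESOV SPACES

Let $\varphi_1=1,\varphi_2,\dots$ be the real trigonometric basis of $L^2(\mathbb T^d)$. Its non-constant elements are $\sqrt2\cos(2\pi j\cdot x)$ and $\sqrt2\sin(2\pi j\cdot x)$, listed by increasing $\max_i|j_i|$. Let $V_\nu$ be the span of the first $\nu$ elements, with $V_0=\{0\}$, and put
$$N=(2J+1)^d,\qquad\ell=\log N\asymp\log n .$$
Then $S_J$ is the orthogonal projection onto $V_N$. By the theorem of M. Riesz, its norm on $L^p$ is bounded independently of $J$ when $1<p<\infty$ (Zygmund 1959).

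Let $\Sigma_m$ be the set of linear combinations of at most $m$ of $\varphi_1,\dots,\varphi_N$. For $g=\sum g_j\varphi_j$ write $\|g\|_*=\sum|g_j|$. If $g$ has at most $m$ terms, then
$$\|g\|_\infty\le\sqrt2\,\|g\|_*,\qquad\|g\|_*\le\sqrt m\,\|g\|_2.\tag{2}$$
The $\ell^1$-norm of the complex Fourier coefficients of $g$ lies between $\|g\|_*$ and $\sqrt2\|g\|_*$.

We write $|A|$ for Lebesgue measure and $\operatorname{dist}_p$ for distance in $L^p$. For $s,\Lambda>0$ let
$$\mathcal B(s,\Lambda)=\{f\in\mathcal D_L:\operatorname{dist}_p(f,V_\nu)\le\Lambda\nu^{-s/d}\text{ for all }\nu\ge1\}.$$
By Jackson's inequality (Nikol'skii 1975), the part of $\mathcal D_L$ lying in any ball of the periodic Besov space $B_{spq}$ is contained in such a class.

### 2.3. ESTIMATES AND RESULTS

Let $\mu_n$ be the empirical measure. A *test* is a set $A$ together with a weight $\Delta>0$. A density $h$ *passes* the test if
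$$\Big|\Big(\int_Ah\Big)^{1/2}-\mu_n(A)^{1/2}\Big|\le\sqrt{\Delta/n}.\tag{3}$$
For integers $1\le\nu\le N$ and $M\ge1$, let $\mathcal P(\nu,M)$ be the finite set of polynomials
$$\frac1\tau\sum_{i=1}^M\varepsilon_i\varphi_{j_i},\qquad\varepsilon_i\in\{-1,0,1\},\quad j_i\le\nu,\quad\tau\in\{1,\dots,M\}.$$
We use the tests
$$A=\{P>1/2\},\qquad\Delta=(p+4)M\ell,\qquad P\in\mathcal P(N,M),\quad M\ge1,\tag{4}$$
and measure the complexity of a function by
$$\Psi(h)=\min_{m\ge1}\Big\{\operatorname{dist}_p(h,\Sigma_m)+\sqrt{m\ell/n}\Big\}.$$

Let $\mathcal C$ be the set of $h\in\mathcal D_L$ that pass all the tests (4). Our estimate $f^*$ is an element of $\mathcal C$ such that
$$\Psi(f^*)\le2\inf_{h\in\mathcal C}\Psi(h).$$
If $\mathcal C$ is empty, put $f^*=1$. Tests with $\Delta\ge n$ are always passed, so $\mathcal C$ depends on finitely many counts. We choose $f^*$ as a function of these counts, which makes it measurable.

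**Theorem 1.** *Let $\Gamma_n(p)$ be defined by (1). For all large $n$:*

*(i) if $2\le p<4$, then $c\sqrt{\log n}\le\Gamma_n(p)\le C\sqrt{\log n}$;*

*(ii) if $4\le p<\infty$, then $c\max\{\sqrt{\log n},\,n^{1/4-1/p}\}\le\Gamma_n(p)\le Cn^{1/4-1/p}\log n$;*

*(iii) if $1\le p<2$, then $\Gamma_n(p)\ge c\,n^{(2-p)/(6p+4)}$.*

*The upper bounds are attained by $f^*$.*

The upper bounds come from an inequality in which the oracle may choose any $m$ frequencies in $[-J,J]^d$ and any coefficients.

**Theorem 2.** *Let $2\le p<\infty$, $n\ge2$, $f\in\mathcal D_L$ and $\kappa\ge\Psi(f)$. Put $T=2+\min\{1/\kappa,\ \kappa\sqrt{n/\ell}\}$. Then*
$$R(f^*,f)\le C\kappa\times\begin{cases}1,&2\le p<4,\\(\log T)^{1/2},&p=4,\\T^{1-4/p}(\log T)^{1/p},&p>4.\end{cases}$$

The power of $T$ is necessary over the whole polynomial range of sparsities. Let
$$\mathcal S_m=\{f\in\mathcal D_2:f-1\in\Sigma_m\},\qquad R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}R(\hat f,f).$$

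**Theorem 3.** *Fix $0<\eta<1/2$. Let $n$ be large, $n^\eta\le m\le n^{1-\eta}$ and $m_*=\min\{m,n/m\}$. If $2\le p<4$, then $R_n(\mathcal S_m)\asymp\sqrt{m\log n/n}$. If $4\le p<\infty$, then*
$$c\max\big\{\sqrt{\log n},\ m_*^{1/2-2/p}\big\}\le\frac{R_n(\mathcal S_m)}{\sqrt{m/n}}\le C\,m_*^{1/2-2/p}\log n .$$

The logarithm in Theorem 1(i) need not be paid on smoothness classes. For $2\le p<4$, add to (4) the tests
$$A=\{P_0+P_1>1/2\},\qquad\Delta=M_0\log\{4e(1+2\nu/M_0)\}+(p+5)M_1\ell,\tag{5}$$
for all $1\le\nu\le N$, $M_0,M_1\ge1$, $P_0\in\mathcal P(\nu,M_0)$ and $P_1\in\mathcal P(N,M_1)$. Replace $\Psi$ by
$$\Psi^\circ(h)=\min_{\nu,m}\Big\{\operatorname{dist}_p(h,V_\nu+\Sigma_m)+\sqrt{(\nu+m\ell)/n}\Big\},$$
where $m\ge1$ and either $\nu=0$ or $\ell^{4/(4-p)}\le\nu\le N$. Call the resulting estimate $f^\circ$.

**Theorem 4.** *Let $2\le p<4$ and $n\ge2$. For every $f\in\mathcal D_L$,*
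$$R(f^\circ,f)\le C\,\Psi^\circ(f)\le C\sqrt{\log n}\;\mathcal O_n(f).$$
*Moreover, for all $s,\Lambda>0$,*
$$\sup_{f\in\mathcal B(s,\Lambda)}R(f^\circ,f)\le C_{s,\Lambda}\,n^{-s/(2s+d)}.$$

For $d=1$ this is the rate considered by Kerkyacharian *et al.* (1996), here for every $s>0$.

We record two consequences. Let $R_n^{\rm lin}(\mathcal F)$ be the minimax risk over linear estimates $n^{-1}\sum_iU(x,X_i)$, with $U$ bounded and measurable. Linear wavelet estimates are of this form.

**Corollary 1.** *Let $2\le p<4$ and $n\ge2$. With one constant $C$ for all translation-invariant classes $\mathcal F\subset\mathcal D_L$,*
$$\sup_{f\in\mathcal F}R(f^*,f)\le C\sqrt{\log n}\,\Big\{R_n^{\rm lin}(\mathcal F)+\sup_{f\in\mathcal F}\|f-S_Jf\|_p+n^{-1/2}\Big\}.$$
*For $p=4$ this holds with the factor $\log n$. For $1\le p<2$ and $4<p<\infty$, no sequence of estimates satisfies it with any power of $\log n$.*

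Let $\mathcal W$ be the set of densities in $V_N$ whose complex Fourier coefficients satisfy $\sum_{j\ne0}|\theta_j|\le1$. This is a class of the kind considered by Barron (1993).

**Corollary 2.** *For large $n$, $R_n(\mathcal W)\asymp(\log n/n)^{1/4}$ if $2\le p<4$, and $cn^{-1/p}\le R_n(\mathcal W)\le Cn^{-1/p}\log n$ if $4\le p<\infty$.*

### 2.4. BASIC INGREDIENTS OF THE PROOFS

The first lemma is Maurey's argument. The symbol $\Pr$ refers to auxiliary randomness, unrelated to the sample.

**Lemma 1.** *Let $\|g\|_*\le W$, with $W>0$.*

*(a) For every $M\ge1$, some combination $\tilde g$ of at most $M$ basis functions satisfies $\|g-\tilde g\|_p\le CW/\sqrt M$.*

*(b) Let $g\in V_\nu$, $\lambda>0$ and $0<\beta\le1/2$. There are $M\le C(1+W^2/\lambda^2)\log(1/\beta)$ and a random $P\in\mathcal P(\nu,M)$ such that, for every $x$,*
$$\Pr\{|\lambda P(x)-g(x)|>\lambda/16\}\le\beta/2 .$$

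The second says that a density for which some kernel works well is close to a sparse polynomial.

**Lemma 2.** *If $2\le p<\infty$ and $f\in\mathcal D_L$, then $\Psi(f)\le C\sqrt\ell\,\mathcal O_n(f)$.*

The next two turn the tests into a bound on the $L^p$ error. For a function $z$ put
$$I_z(\lambda)=\frac1\lambda\int_{\{|z|>\lambda/8\}}|z| .$$

**Lemma 3.** *Let $f,h\in\mathcal D_L$, write $u=h-f=g+z$, and let $\lambda>0$ satisfy $\|u\|_1\le2\lambda$. Let $P$ be a random function with finitely many possible values, such that*
$$\Pr\{|\lambda P(x)-g(x)|>\lambda/8\}\le\beta\quad\text{for every }x .$$
*Suppose that, for each value of $P$, both $f$ and $h$ satisfy (3) with weight $\Delta$ on the sets $\{P>1/2\}$ and $\{-P>1/2\}$. Then*
$$|\{|u|>\lambda\}|\le C\Big\{\frac\Delta{n\lambda^2}+\beta+I_z(\lambda)\Big\}.$$

**Lemma 4.** *Let $p\ge2$, $\gamma,r>0$ and $0<T_0\le\infty$. Let $u$ be bounded and $\|z\|_p\le r$. Suppose that*
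$$|\{|u|>vt\}|\le C_0\Big\{\frac{r^2}{t^2}\,v^{-2-\gamma}\log(1/\beta)\,1_{\{v\le T_0\}}+\beta+I_z(vt)\Big\}\tag{6}$$
*for all $t\ge\max\{r,\|u\|_2\}$, $v\ge1/2$ and $0<\beta\le1/2$. Then, with $C$ depending on $p,\gamma,C_0$,*
$$\|u\|_p^p\le Cr^p\Big\{1+\int_{1/2}^\infty v^{p-3-\gamma}\log(4v)\,1_{\{v\le T_0\}}\,\mathrm dv\Big\}.$$

The lower bounds use two standard facts.

**Lemma 5.** *(a) Let $\mathcal F_\omega$, $\omega\in\Omega$, be finite sets of densities, with $16\le\operatorname{card}\Omega<\infty$. Suppose that members of different sets are at $L^p$-distance at least $\delta$. Let $Q_\omega$ be a mixture of the laws of the sample over $\mathcal F_\omega$. If some probability $Q_0$ satisfies*
$$\int(\mathrm dQ_\omega/\mathrm dQ_0)^2\,\mathrm dQ_0\le(\operatorname{card}\Omega)^{1/4}\quad\text{for all }\omega,$$
*then $R_n(\bigcup_\omega\mathcal F_\omega)\ge\delta/4$.*

*(b) Let $s_j(x)=\sqrt2\sin2\pi jx$. Let $\xi_1,\dots,\xi_n$ be independent and centred, with $|\xi_j|\le\varepsilon$ and $\sum\mathrm E\xi_j^2\le\varepsilon^2m$, where $n\ge2$ and $m\ge\log n$. With probability at least $3/4$,*
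$$\Big\|\sum_j\xi_js_j\Big\|_\infty\le C\varepsilon\sqrt{m\log n}.$$

Lemmas 1 and 5 are proved in the Appendix.

## 3. Proofs

### 3.1. PROOF OF LEMMA 2

Fix $K$ and put $R=R(\hat f_K,f)$. Let $k_j$ and $\theta_j$, $j\in\mathbb Z^d$, be the complex Fourier coefficients of $K$ and $f$. Jensen's inequality gives $\|K*f-f\|_p\le R$. Since $p\ge2$,
$$\sum_j|1-k_j|^2|\theta_j|^2+\frac1n\sum_j|k_j|^2(1-|\theta_j|^2)=\mathrm E\|\hat f_K-f\|_2^2\le R^2.\tag{7}$$
Consider the symmetric set
$$S=\{j:|k_j|>1/2\text{ or }|\theta_j|>1/2\}.$$
From (7) and $\sum|\theta_j|^2\le L$ we obtain
$$\operatorname{card}S\le4L+\tfrac{16}3nR^2,\qquad\sum_{j\notin S}|k_j|^2\le\tfrac43nR^2,\qquad\sum_{j\notin S}|\theta_j|^2\le4R^2 .$$
By the Cauchy–Schwarz inequality, $\sum_{j\notin S}|k_j\theta_j|\le3\sqrt n\,R^2$.

Keep the part of $K*f$ with frequencies in $S$. If the rest is not zero, approximate it by Lemma 1(a) with $M=\lceil nR^2\rceil$. This gives a polynomial $g$ with $m\le C(1+nR^2)$ terms and $\|f-g\|_p\le CR$. Now $S_Jg\in\Sigma_m$, and Riesz's theorem gives
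$$\|f-S_Jg\|_p\le\|f-S_Jf\|_p+CR .$$
Hence $\Psi(f)\le\|f-S_Jf\|_p+C\sqrt\ell\,(R+n^{-1/2})$. Take the infimum over $K$. $\square$

### 3.2. PROOF OF LEMMA 3

Put
$$A=\{P>1/2\},\qquad B=\{|\lambda P-g|>\lambda/8\},\qquad E=\{|z|>\lambda/8\}.$$
Outside $B\cup E$ we have $|u-\lambda P|\le\lambda/4$. Therefore
$$\{u>\lambda\}\subset A\cup B\cup E.\tag{8}$$
On $A\setminus B$ we have $g>3\lambda/8$, so $u\ge\lambda/4-|z|1_E$. Consequently
$$\int_Au\ge\frac\lambda4(|A|-|B|)-\lambda I_z(\lambda)-\int_B|u| .$$

By (3), the square roots of $\int_Ah$ and $\int_Af$ differ by at most $2\sqrt{\Delta/n}$. Each of them is at most $\sqrt{L|A|}$. Thus
$$\int_Au\le4\sqrt{L|A|\Delta/n}\le\frac\lambda8|A|+\frac{32L\Delta}{\lambda n}.$$
Comparing the two bounds yields
$$|A|\le\frac{256L\Delta}{n\lambda^2}+2|B|+8I_z(\lambda)+\frac8\lambda\int_B|u| .$$

Now average over $P$. By Fubini's theorem, the mean of $|B|$ is at most $\beta$, and the mean of $\int_B|u|$ is at most $\beta\|u\|_1\le2\beta\lambda$. Also $|E|\le8I_z(\lambda)$. With (8), this proves the bound for $\{u>\lambda\}$. Exchanging $f$ and $h$, and replacing $g,z,P$ by their negatives, proves it for $\{u<-\lambda\}$. $\square$

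### 3.3. PROOF OF LEMMA 4

Let $q\in\{2,p\}$ and $t\ge\max\{r,\|u\|_2\}$. We have
$$\|u\|_q^q\le(t/2)^q+qt^q\int_{1/2}^\infty v^{q-1}|\{|u|>vt\}|\,\mathrm dv .$$
Insert (6) with $\beta=\beta_0(2v)^{-p-1}$, where $0<\beta_0\le1/2$. Then $\log(1/\beta)\le C\log(1/\beta_0)\log(4v)$. Moreover, by Fubini's theorem,
$$\int_0^\infty\lambda^{q-1}I_z(\lambda)\,\mathrm d\lambda=\frac{8^{q-1}}{q-1}\|z\|_q^q\le Cr^q .$$
It follows, with $C$ independent of $\beta_0$, that
$$\|u\|_q^q\le(2^{-q}+C\beta_0)t^q+Cr^q+Cr^2t^{q-2}\log\frac1{\beta_0}\int_{1/2}^\infty v^{q-3-\gamma}\log(4v)1_{\{v\le T_0\}}\,\mathrm dv.\tag{9}$$

First take $q=2$, for which the integral is bounded independently of $T_0$. Choose $\beta_0$ with $C\beta_0\le1/4$. If $\|u\|_2>r$, then (9) with $t=\|u\|_2$ gives $t^2\le t^2/2+Cr^2$. In all cases, therefore, $\|u\|_2\le C_1r$ for a constant $C_1\ge1$.

Now apply (9) with $q=p$, $t=C_1r$ and $\beta_0=1/2$. $\square$

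### 3.4. PROOF OF THEOREM 2

The true density fails a test of weight $\Delta$ with probability at most $2e^{-\Delta}$ (Okamoto 1958). This follows from Chernoff's bound, because the Kullback divergence between Bernoulli laws with parameters $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. Since
$$\operatorname{card}\mathcal P(N,M)\le M(2N+1)^M\le N^{3M},$$
we get
$$\mathrm P_f(f\notin\mathcal C)\le2\sum_{M\ge1}N^{-(p+1)M}\le N^{-p}.$$
The loss never exceeds $L$, so this event contributes at most $L/N\le C\kappa$ to the risk.

Suppose from now on that $f\in\mathcal C$. Then $\Psi(f^*)\le2\kappa$. Put $r=3\kappa$. Subtracting the polynomials that attain $\Psi(f^*)$ and $\Psi(f)$, we can write
$$u=f^*-f=g+z,\qquad g\in\Sigma_m,\qquad\|z\|_p\le r,\qquad m\ell/n\le r^2 .$$
We shall verify (6) with $\gamma=2$ and $T_0=\min\{L/r,6\sqrt m\}$.

Let $t,v,\beta$ be as in Lemma 4, and put $\lambda=vt$. Then $\|u\|_1\le t\le2\lambda$ and $\|g\|_2\le2t$. By (2),
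$$\|g\|_*\le2t\sqrt m,\qquad\|g\|_\infty\le3t\sqrt m .$$
There are three cases.

- If $v>L/r$, then $\lambda>L$ and $\{|u|>\lambda\}$ is empty.
- If $v>6\sqrt m$, then $|g|\le\lambda/2$. So $\{|u|>\lambda\}\subset\{|z|>\lambda/2\}$, a set of measure at most $2I_z(\lambda)$.
- If $v\le T_0$, Lemma 1(b) provides a random $P\in\mathcal P(N,M)$ with $M\le Cmv^{-2}\log(1/\beta)$. The set $\mathcal P(N,M)$ is symmetric, so Lemma 3 applies with $\Delta=(p+4)M\ell$. Here
$$\frac\Delta{n\lambda^2}\le C\,\frac{m\ell}{nt^2}\,v^{-4}\log\frac1\beta\le C\,\frac{r^2}{t^2}\,v^{-4}\log\frac1\beta .$$

This proves (6). Since $m\le9n\kappa^2/\ell$, we have $T_0\le CT$. Lemma 4 gives
$$\|f^*-f\|_p^p\le C\kappa^p\Big\{1+\int_{1/2}^{CT}v^{p-5}\log(4v)\,\mathrm dv\Big\}.$$
The bracket is at most $C$, $C(\log T)^2$ or $CT^{p-4}\log T$, according as $p<4$, $p=4$ or $p>4$. $\square$

### 3.5. PROOF OF THEOREM 3

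For $f\in\mathcal S_m$ we may take $\kappa=\sqrt{(m+1)\ell/n}$ in Theorem 2. Then $T\le C\sqrt{m_*}$, and the upper bounds follow.

For the lower bounds we use functions of the first coordinate only, and $n$ is large throughout. Suppose that $1+g$ is a random density, $Q$ is the resulting law of the sample and $Q_0$ is the uniform law. With $g'$ an independent copy of $g$,
$$\int(\mathrm dQ/\mathrm dQ_0)^2\,\mathrm dQ_0=\mathrm E(1+\langle g,g'\rangle)^n\le\mathrm E\exp(n\langle g,g'\rangle).\tag{10}$$

*The logarithmic bound.* For $n\ge4m$ there is a family $\Omega$ of $m$-element subsets of $\{1,\dots,n\}$, with pairwise symmetric differences of size at least $m/2$, such that
$$\log\operatorname{card}\Omega\ge\tfrac15m\log(n/m)\ge\tfrac15\eta m\log n$$
(Massart 2007, Lemma 4.10). Put $\varepsilon^2=\eta\log n/(20n)$. By Lemma 5(b), we can choose signs for each $\omega\in\Omega$ so that $g_\omega=\varepsilon\sum_{j\in\omega}\pm s_j$ satisfies
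$$\|g_\omega\|_\infty\le C\varepsilon\sqrt{m\log n}\le1 .$$
The densities $1+g_\omega$ belong to $\mathcal S_m$. Their mutual distances are at least $\varepsilon\sqrt{m/2}$ in $L^2$, hence in $L^p$. Also $n\|g_\omega\|_2^2\le\frac14\log\operatorname{card}\Omega$. By (10) and Lemma 5(a),
$$R_n(\mathcal S_m)\ge c\sqrt{m\log n/n}\qquad(p\ge2).$$

*A family of peaks.* For an integer $D\ge2$, consider the normalized Fejér kernel
$$F_D(x)=\Big(\frac{\sin\pi Dx}{D\sin\pi x}\Big)^2=\frac1D\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)e^{2\pi\mathrm ijx}.$$
It is non-negative and has integral $1/D$. It equals 1 at 0 and vanishes at the other points $i/D$. Its $D$ translates by these points sum to 1.

Let $H>0$ and an integer $b$ satisfy
$$100\le b<D/2,\qquad nH^2\le D/256.\tag{11}$$
The Varshamov–Gilbert bound gives $\Omega\subset\{0,1\}^b$ with $\operatorname{card}\Omega\ge e^{b/8}$ and pairwise Hamming distances at least $b/4$. Put
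$$h_\omega(x)=H\sum_{i=1}^b\omega_i\{F_D(x-i/D)-F_D(x+i/D)\}.$$
This is an odd polynomial of degree less than $D$, with $\|h_\omega\|_1\le2Hb/D$. Hence
$$\|h_\omega\|_\infty\le H,\qquad\|h_\omega\|_2^2\le\frac{2H^2b}D\le\frac b{128n}.\tag{12}$$

The difference $h_\omega-h_{\omega'}$ is also bounded by $H$, and equals $H(\omega_i-\omega_i')$ at $i/D$. By Bernstein's inequality for polynomials, its derivative is bounded by $2\pi DH$. For distinct $\omega,\omega'\in\Omega$, therefore,
$$\big|\{|h_\omega-h_{\omega'}|\ge H/2\}\big|\ge\frac b{8\pi D}.\tag{13}$$

*The polynomial bound.* Choose
$$H=\frac1{60}\min\Big\{1,\frac m{\sqrt n}\Big\}=\frac1{60}\sqrt{\frac{mm_*}n},\qquad b=\Big\lfloor\frac{m^2}{36nH^2}\Big\rfloor,\qquad D=\lceil256nH^2\rceil .$$
Then $b\ge100$, $D\le n$ and $b/D\asymp m_*^{-2}$. Since $m_*\ge n^\eta$, condition (11) holds.

The polynomials $h_\omega$ are not sparse, so we thin them at random. Fix $\omega$, write $h_\omega=\sum_{j<D}h_js_j$, and now put $\varepsilon=n^{-1/2}$. By (12),
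$$\sum_j|h_j|\le\sqrt D\,\|h_\omega\|_2\le H\sqrt{2b}\le m\varepsilon/4.\tag{14}$$
Define $g=\sum g_js_j$ with independent coefficients as follows. If $|h_j|\ge\varepsilon$, let $g_j=h_j$. Otherwise let $g_j=\varepsilon\operatorname{sign}h_j$ with probability $|h_j|/\varepsilon$, and $g_j=0$ with the remaining probability.

Then $\mathrm Eg=h_\omega$ and $|g_j-h_j|\le\varepsilon$. By (14), the expected number of non-zero coefficients is at most $m/4$, and $\sum\operatorname{var}g_j\le\varepsilon^2m$. Markov's inequality and Lemma 5(b) show that the event
$$g\in\Sigma_m,\qquad\|g-h_\omega\|_\infty\le H/8\tag{15}$$
has probability at least $1/2$. Here we used $\sqrt{m\log n/n}=o(H)$.

Let $\mathcal F_\omega\subset\mathcal S_m$ be the set of values of $1+g$ on this event, and let $Q_\omega$ be the mixture obtained by conditioning on it. Before conditioning,
$$\mathrm E\exp(ng_jg_j')\le\exp(2nh_j^2).$$
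Indeed, the left-hand side equals $\exp(nh_j^2)$ if $|h_j|\ge\varepsilon$, and $1+(e-1)nh_j^2$ otherwise. Conditioning both copies costs a factor of at most 4. By (10) and (12),
$$\int(\mathrm dQ_\omega/\mathrm dQ_0)^2\,\mathrm dQ_0\le4e^{b/64}\le e^{b/32}\le(\operatorname{card}\Omega)^{1/4}.$$

By (13) and (15), members of different sets $\mathcal F_\omega$ differ by at least $H/4$ on a set of measure at least $b/(8\pi D)$. Lemma 5(a) gives
$$R_n(\mathcal S_m)\ge cH(b/D)^{1/p}\ge c\,m_*^{1/2-2/p}\sqrt{m/n}.\qquad\square$$

### 3.6. PROOF OF THEOREM 1 IN THE CASE $p\ge2$

By Lemma 2, we may apply Theorem 2 with $\kappa=C\sqrt\ell\,\mathcal O_n(f)$. Since $T\le2+(n/\ell)^{1/4}$, the upper bounds follow, for every $n\ge2$.

For the lower bounds, let $f\in\mathcal S_m$ with $m\le n$. Let $K$ be the sum of the characters in the spectrum of $f$. Then $K*f=f$, and both $\|K\|_2^2$ and $\|K\|_\infty$ are at most $2m+1$. Rosenthal's (1970) inequality, applied at each point and then integrated, gives
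$$R(\hat f_K,f)^p\le C\Big\{\Big(\frac{\|K\|_2^2}n\Big)^{p/2}+\frac{\|K\|_p^p}{n^{p-1}}\Big\}\le C\Big(\frac mn\Big)^{p/2}.$$
As $S_Jf=f$, we have $\mathcal O_n(f)\le C\sqrt{m/n}$ on $\mathcal S_m$. Apply Theorem 3 with $m=\lfloor\sqrt n\rfloor$ and $\eta=1/4$. $\square$

### 3.7. PROOF OF THEOREM 1 IN THE CASE $p<2$

The obstruction is different here. A narrow peak has a small $L^p$-norm, but an oracle can convolve it into any prescribed polynomial of lower degree.

Use the family $h_\omega$ of Section 3.5 with
$$D=\lceil n^{2p/(3p+2)}\rceil,\qquad b=\lfloor D/3\rfloor,\qquad H=\tfrac1{16}\sqrt{D/n},$$
which satisfy (11) for large $n$. Put
$$\zeta=\tfrac12\Big(F_{2D}-\frac1{2D}\Big),\qquad f_\omega=1+\zeta+h_\omega .$$
The function $\zeta$ has mean zero, $|\zeta|\le1/2$ and $\|\zeta\|_1\le1/(2D)$. Hence $\|\zeta\|_p\le D^{-1/p}$. For large $n$, $f_\omega\in\mathcal D_2\cap V_N$.

Let $Q_0$ be the law of the sample under $1+\zeta$, and $Q_\omega$ its law under $f_\omega$. By (12),
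$$\int(\mathrm dQ_\omega/\mathrm dQ_0)^2\,\mathrm dQ_0=\Big(1+\int\frac{h_\omega^2}{1+\zeta}\Big)^n\le e^{b/64}.$$
Lemma 5(a) and (13) show that every estimate satisfies
$$\max_\omega R(\hat f,f_\omega)\ge cH\ge c\,n^{-(p+2)/(6p+4)}.\tag{16}$$

We now construct a good kernel for $f_\omega$. Write $\zeta_j$ and $\alpha_j$ for the complex Fourier coefficients of $\zeta$ and $h_\omega$. For $0<|j|<D$, the number $\zeta_j$ is real and at least $1/(8D)$. The number $\alpha_j$ is purely imaginary, because $h_\omega$ is odd. Define a real kernel $K$ by its coefficients
$$k_0=1,\qquad k_j=\frac{\alpha_j}{\zeta_j+\alpha_j}\quad(0<|j|<D),\qquad k_j=0\quad\text{otherwise}.$$
Then $K*f_\omega=1+h_\omega$, and $|k_j|\le8D|\alpha_j|$ for $j\ne0$. Thus $\|K\|_2\le1+8DH$.

The bias of $\hat f_K$ is $-\zeta$. Since $p<2$, its stochastic error is bounded by the quadratic one, which is at most $\|K\|_2/\sqrt n$. Therefore
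$$\mathcal O_n(f_\omega)\le D^{-1/p}+D^{3/2}/n+2n^{-1/2}\le Cn^{-2/(3p+2)}.$$
Dividing (16) by this bound proves (iii). $\square$

### 3.8. PROOF OF THEOREM 4

Counting multisets gives
$$\operatorname{card}\mathcal P(\nu,M_0)\le M_0\binom{2\nu+M_0}{M_0}\le\{2e(1+2\nu/M_0)\}^{M_0}.$$
So the probability that $f$ fails one of the tests (5) is at most
$$2N\sum_{M_0\ge1}2^{-M_0}\sum_{M_1\ge1}N^{-(p+2)M_1}\le N^{-p}.$$
As in Section 3.4, we may therefore assume that $f$ passes all the tests. With $r=3\Psi^\circ(f)$ we can write
$$u=f^\circ-f=g+z,\qquad g\in V_\nu+\Sigma_m,\qquad\|z\|_p\le r,\qquad Z:=\nu+m\ell\le nr^2 .$$
Here $\nu$ is the larger of the two values that attain $\Psi^\circ(f^\circ)$ and $\Psi^\circ(f)$. If $\nu=0$, the argument of Section 3.4 gives $\|u\|_p\le Cr$.

Suppose instead that $\nu\ge\ell^{4/(4-p)}$. We verify (6) with $\gamma=p/2$ and $T_0=6\sqrt Z$. Let $t,v,\beta$ be as in Lemma 4 and $\lambda=vt$. As before, $\|g\|_2\le2t$. If $v>T_0$, then $|g|\le\lambda/2$ by (2), and (6) follows.

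If $v\le T_0$, split $g$ orthogonally into $g_0\in V_\nu$ and $g_1\in\Sigma_m$. Then $\|g_0\|_*\le2t\sqrt Z$ and $\|g_1\|_*\le2t\sqrt m$. Lemma 1(b) gives random $P_0\in\mathcal P(\nu,M_0)$ and $P_1\in\mathcal P(N,M_1)$ with
$$M_0\le CZv^{-2}\log(1/\beta),\qquad M_1\le C(1+mv^{-2})\log(1/\beta).$$
Lemma 3 applies to $P_0+P_1$. The weight in (5) increases with $M_0$, and $\nu\le Z$, so
$$\Delta\le C\{Zv^{-2}\log(4v)+\ell\}\log(1/\beta).$$
Since $p<4$ and $v\le6\sqrt Z$,
$$v^{-2}\log(4v)\le Cv^{-p/2},\qquad\ell\le Z^{1-p/4}\le CZv^{-p/2}.$$
Thus $\Delta\le Cnr^2v^{-p/2}\log(1/\beta)$, which proves (6).

The integral of $v^{p/2-3}\log(4v)$ over $[1/2,\infty)$ is finite. Lemma 4 gives $\|u\|_p\le Cr$, and hence $R(f^\circ,f)\le C\Psi^\circ(f)$. The second inequality follows from $\Psi^\circ\le\Psi$ and Lemma 2.

For $f\in\mathcal B(s,\Lambda)$, take $m=1$ and $\nu=\lceil n^{d/(2s+d)}\rceil$, which is admissible for large $n$. The remaining values of $n$ are covered by enlarging the constant. $\square$

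### 3.9. PROOFS OF THE COROLLARIES

Let $\mathcal F$ be translation-invariant, and consider a linear estimate defined by $U$. For every $w\in\mathbb T^d$, the function $U(x+w,y+w)$ defines an estimate with the same maximal risk on $\mathcal F$. Its average over $w$ has the form $K(x-y)$. By Minkowski's inequality, averaging does not increase the maximal risk. Hence
$$\inf_KR(\hat f_K,f)\le R_n^{\rm lin}(\mathcal F)\qquad(f\in\mathcal F),$$
and the upper bounds of Section 3.6 give the positive part of Corollary 1.

For the negative part, let $\mathcal F$ be the set of translates of one of the densities $f$ used in Sections 3.6 and 3.7. The kernel $K$ constructed there is bounded, and its risk is constant on $\mathcal F$. So $R_n^{\rm lin}(\mathcal F)\le R(\hat f_K,f)$, and the same polynomial lower bounds apply.

For $f\in\mathcal W$, the sampling in Lemma 1(a) uses only basis functions present in $f$. It gives $\operatorname{dist}_p(f,\Sigma_m)\le C/\sqrt m$, so $\Psi(f)\le C(\ell/n)^{1/4}$. Theorem 2 yields the upper bounds of Corollary 2.

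For the lower bounds take $\eta=1/4$ in Section 3.5. The first construction, with $m=\lfloor\sqrt{n/\log n}\rfloor$, has $\|g_\omega\|_*\le1/\sqrt{80}$. The second, with $m=\lfloor\sqrt n/2\rfloor$, has $\|g\|_*\le5m/(4\sqrt n)\le5/8$ by (14) and (15). Both families therefore lie in $\mathcal W$. They give the bounds $c(\log n/n)^{1/4}$ and $cn^{-1/p}$ respectively. $\square$

## Appendix: Proofs of Lemmas 1 and 5

*Lemma 1.* For $W'\ge W$, let $Y_1,\dots,Y_M$ be independent random functions. Each equals $\operatorname{sign}(g_j)\varphi_j$ with probability $|g_j|/W'$, and 0 with the remaining probability. Then $\tilde g=(W'/M)\sum Y_i$ has mean $g$. Since $|Y_i|\le\sqrt2$, Hoeffding's inequality gives
$$\Pr\{|\tilde g(x)-g(x)|>y\}\le2\exp\{-My^2/(4W'^2)\}.$$
For (a), take $W'=W$ and integrate in $y$ and $x$. This gives $\mathrm E\|\tilde g-g\|_p^p\le C(W/\sqrt M)^p$.

For (b), take
$$w=\lceil W/\lambda\rceil,\qquad W'=w\lambda,\qquad\tau=w\lceil1024\log(4/\beta)\rceil,\qquad M=w\tau .$$
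Then $P=\tilde g/\lambda=\tau^{-1}\sum Y_i$ belongs to $\mathcal P(\nu,M)$. With $y=\lambda/16$, the bound above is $2\exp\{-\tau/(1024w)\}\le\beta/2$. $\square$

*Lemma 5.* For (a), Jensen's inequality bounds the Kullback divergence of $Q_\omega$ from $Q_0$ by $\frac14\log\operatorname{card}\Omega$. By Fano's inequality, every rule for identifying $\omega$ has average error probability at least
$$1-\frac14-\frac{\log2}{\log\operatorname{card}\Omega}\ge\frac12 .$$
The rule that selects the set $\mathcal F_\omega$ nearest to $\hat f$ errs only if $\|\hat f-f\|_p\ge\delta/2$. Hence the maximal risk is at least $\delta/4$.

For (b), Bernstein's exponential inequality gives, at each point $x$,
$$\Pr\Big\{\Big|\sum_j\xi_js_j(x)\Big|>y\Big\}\le2\exp\Big\{-\frac{y^2}{4\varepsilon^2m+\varepsilon y}\Big\}.$$
By Bernstein's inequality for the derivative, the supremum of a polynomial of degree at most $n$ is at most twice its maximum over $7n$ equally spaced points. Take $y=C\varepsilon\sqrt{m\log n}$ with $C$ large, and sum over these points. $\square$
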